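# Minimax Rates for Additive Components under Strongly Dependent Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of dependent explanatory variables when one component of an additive regression model is estimated. The observations are independent and the design is log-concave and unknown. Each of the $d$ components is a function of $q$ variables with $\delta>q/2$ derivatives, and $d$ is at most a small power of the sample size $n$. The target is the increment of a component between two fixed points of a region where its covariate has a density bounded below. Over designs whose nonlinear variance inflation factor is at most $\Lambda\in[2,n]$, the minimax squared error has the order of $n^{-2\delta/(2\delta+q)}$ plus a second term. This term is $\Lambda/n$ if $q=1$, $(\Lambda/n)\log(en/\Lambda)$ if $q=2$, and $(\Lambda/n)^{2\delta/(2\delta+q-2)}$ if $q\ge3$. If $q=1$ and only the ordinary linear inflation factor is bounded, by $V\ge2$, the second term is $\min(1,dV/n)$. Constants do not depend on $n$, $d$, $\Lambda$ or $V$. By contrast, without additivity, the marginal integration functional of a bounded $\delta$-smooth regression under a fixed, known Gaussian design has minimax risk $n^{-2\min\{\delta/(2\delta+1),\,1/V\}+o(1)}$.

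**Keywords:** Additive models; Concurvity; Log-concave distributions; Marginal integration; Minimax risk; Variance inflation factor

**AMS subject classification:** 62G08, 62G20, 62C20, 60E15

## 1. Introduction

Consider $n$ independent observations from the model

$$Z=\mu+\sum_{j=1}^d f^j(X^j)+\varepsilon, \tag{1.1}$$

where each $X^j$ takes values in $\mathbb R^q$. The usual additive model has $q=1$. We wish to estimate $f^1$.

For a fixed regular design, $f^1$ can be estimated at the same rate as if the other components were known (Stone, 1985). In finite samples, dependence between the $X^j$, known as concurvity (Buja et al., 1989), can ruin the estimates. Chèze, Poggi and Portier (2003) observed that marginal integration deteriorates quickly as the correlation and the number of variables grow. They repaired much of the damage by integrating over subdomains and recombining the resulting partial estimators. Their limit theorems concern a fixed design, and so leave open how much of the loss is unavoidable. In the linear model the answer is the variance inflation factor. We look for its nonparametric counterpart.

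Earlier work falls into three groups.

The first gives oracle properties for a fixed design, by marginal integration (Linton and Nielsen, 1995; Linton, 1997; Fan et al., 1998) or by backfitting (Mammen et al., 1999; Horowitz et al., 2006). Ferrere et al. (2026) let $d$ grow, with a joint density bounded above and below uniformly in $d$.

The second measures dependence by the maximal correlation $\rho_0$ between component spaces. Wahl (2014) proves $L^2$ upper bounds in which $(1-\rho_0^2)^{-1}$ multiplies the oracle risk. His refined bounds move this factor to remainders, one of which involves a Hilbert–Schmidt norm. For a Gaussian pair with inflation factor $V$, his bound on that remainder is of order $V^2/n$.

The third lets the design degenerate. Jiang, Fan and Fan (2010) take two covariates at distance of order $b_n$, with $nb_n^4=O(1)$. By integrating an estimated derivative they obtain a stochastic error of order $(\sqrt n\,b_n)^{-1}$, with a bias that can be of order $b_n$. This is the closest precedent for our parametric term.

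To our knowledge, no matching upper and lower bounds are available as functions of the strength of dependence. We obtain them for log-concave designs, which include Gaussian laws and uniform laws on convex bodies. The restrictions, stated in Section 2.1, are that the components have $\delta>q/2$ derivatives and that the target is an increment between two interior points. For the minimax rates we also need $d^{4q+4}\le n^{2\delta/(2\delta+q)}$.

The cost of dependence turns out to be added to the oracle risk, and to have the form of a risk in dimension $q-2$. For scalar components it is parametric. In terms of the linear inflation factor $V\ge 2$, the worst-case risk for $q=1$ is of order

$$n^{-2\delta/(2\delta+1)}+\min(1,dV/n).$$

Section 2 introduces the model and the estimator, and Section 3 states the main results. Section 4 shows that dependence can change the exponent of the rate when marginal integration has to work without additivity. Proofs are given in the appendices.

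## 2. Partial differences and their recombination

### 2.1. Model assumptions

Put $X=X^1$, $f=f^1$, $Y=(X^2,\dots,X^d)$ and $\xi=(X,Y)$, with $d\ge2$. The regression function is $m(x,y)=f(x)+g(y)$. The densities of $\xi$ and $X$ are $p$ and $p^X$.

Since $f$ is defined only up to a constant, we fix two distinct points $x_0,x_1$ and estimate
$$\Delta=f(x_1)-f(x_0).$$
Fix $0<r\le|x_1-x_0|/2$. Let $\Omega_0$ and $\Omega$ be the sets of points within distance $2r$ and $3r$ of the segment $[x_0,x_1]$.

**Assumptions [M].**

- **[M1]** The pairs $(\xi_i,Z_i)$ are i.i.d., and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\xi$.
- **[M2]** For an integer $\delta>q/2$, each $f^j$ is of class $C^\delta$, with $|D^\alpha f^j(t)|\le L(1+|t|^2)$ for $|\alpha|\le\delta$. Moreover $|\mu|\le Ld$.
- **[M3]** The density $p$ is log-concave, and each $X^j$ has mean zero and identity covariance.
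- **[M4]** $p^X\ge b>0$ on $\Omega$.

The constants $L$ and $\sigma$ are known and $p$ is unknown. Normality of $\varepsilon$ is used only for lower bounds. For these we also take $b$ small enough, depending only on $\Omega$.

Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $q,\delta,L,\sigma,x_0,x_1,r,b$ and the kernel below. A subscript, as in $C_\eta$, indicates one further dependence.

Let $\xi_{(i)}$, $i\le q$, be the coordinates of $X$, and let $\xi_{(-i)}$ collect the other $qd-1$ coordinates of $\xi$. The *linear* and *nonlinear inflation factors* are

$$V=\max_{i\le q}\big(\mathrm{Cov}(\xi)^{-1}\big)_{ii},\qquad \Lambda=\max_{i\le q}\frac1{\mathbb E\,\mathrm{Var}(\xi_{(i)}\mid\xi_{(-i)})}.$$

We have $1\le V\le\Lambda$, and $V=\Lambda$ for Gaussian designs.

### 2.2. Principle

The partial estimators of Chèze et al. (2003) average $m(x,y)-m(x_0,y)$ over a domain of values of $y$. Under strong dependence, no such domain need be well sampled at both $x$ and $x_0$. We therefore compare neighbouring points only. Define their *overlap* by

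$$\mathcal O(x,x')=\int\min\{p(x,y),p(x',y)\}\,dy .$$

Whenever it is positive,

$$f(x')-f(x)=\int\big(m(x',y)-m(x,y)\big)\frac{\min\{p(x,y),p(x',y)\}}{\mathcal O(x,x')}\,dy. \tag{2.1}$$

We call (2.1) a *partial difference*. We shall see that the overlap stays bounded below for $|x-x'|\le c/\sqrt\Lambda$.

To recover $\Delta$, we recombine partial differences along a unit flow from a ball of radius $h$ around $x_0$ to a similar ball around $x_1$. The energy of this flow is at most a constant times

$$G(h)=\int_0^1(h+s)^{1-q}\,ds .$$

This is of order $1$, $\log(e/h)$ or $h^{2-q}$, according as $q=1$, $q=2$ or $q\ge3$. It is the source of the dimension $q-2$.

REMARK 2.1. Local effects are also accumulated by Jiang et al. (2010), Apley and Zhu (2020) and Zhang et al. (2024). Energy bounds for flows come from electrical networks (Doyle and Snell, 1984), and are used for pairwise comparisons by Hendrickx et al. (2019).

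### 2.3. The estimator

The weights in (2.1) depend on $p$. We do not estimate them. We use minimax linear weights, as in Donoho (1994) and Hirshberg and Wager (2021), and the recombination serves to bound their risk.

**Assumption [K].** The kernel $K$ is bounded, supported in the unit ball of $\mathbb R^q$ and integrates to one. Its moments of orders $1,\dots,\delta-1$ vanish.

For $0<h\le r$, set $K_h=h^{-q}K(\cdot/h)$ and

$$\kappa_h=K_h(\cdot-x_1)-K_h(\cdot-x_0),\qquad \Delta_h=\int\kappa_hf,\qquad v_h=\int\frac{\kappa_h^2}{p^X}.$$

Then $|\Delta_h-\Delta|\le Ch^\delta$ and $v_h\asymp h^{-q}$. The quantity $\sigma^2v_h/n$ is the usual variance of the kernel estimator when $g$ is known.

Let $\mathcal H$ be the Hilbert space of tuples $m=(\mu,f^1,\dots,f^d)$ with

$$\|m\|^2=c_0\Big(\frac{\mu^2}{d^2}+\frac1d\sum_{j=1}^d\|f^j\|_0^2\Big),\qquad \|f\|_0^2=\sum_{|\alpha|\le\delta}\int\frac{(D^\alpha f(t))^2}{(1+|t|)^{q+5}}\,dt .$$

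Choose $c_0$, independent of $d$, so that [M2] implies $\|m\|\le\sigma$. By the Sobolev embedding, there are $\Phi(\xi)$ and $\ell$ in $\mathcal H$ with $m(\xi)=\langle m,\Phi(\xi)\rangle$ and $\Delta_h=\langle m,\ell\rangle$. Let $\hat a\in\mathbb R^n$ minimize

$$Q(a)=\sum_{i=1}^n a_i^2+\Big\|\ell-\sum_{i=1}^na_i\Phi(\xi_i)\Big\|^2,$$

and set $\widehat\Delta_h=\sum_i\hat a_iZ_i$. Equivalently, fit (1.1) by minimizing $\sum_i(Z_i-m(\xi_i))^2+\|m\|^2$, and integrate the first fitted component against $\kappa_h$. Conditionally on the design,

$$\mathbb E\big[(\widehat\Delta_h-\Delta_h)^2\mid\xi_1,\dots,\xi_n\big]\le\sigma^2Q(\hat a). \tag{2.2}$$

## 3. Main results

### 3.1. Risk of the estimator

THEOREM 3.1. *Assume [M] and [K]. For $0<h\le r$ and $0<\eta\le1/2$,*

$$\mathbb E(\widehat\Delta_h-\Delta_h)^2\le\frac{\sigma^2}{n}\Big((1+C\eta)v_h+C_\eta\Lambda G(h)\Big)\Big(1+C_\eta\frac{d^{4q+4}}{nh^q}\Big).$$

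REMARK 3.1. Suppose that $\Lambda h^qG(h)\to0$ and $d^{4q+4}=o(nh^q)$. Letting $n\to\infty$ and then $\eta\to0$ gives the bound $(1+o(1))\sigma^2v_h/n$. The oracle variance is thus attained with its exact constant, even when $\Lambda$ and $d$ tend to infinity.

### 3.2. Minimax rates

For a class $\mathcal P$ of designs satisfying [M3] and [M4], let
$$\mathcal R_n(\mathcal P)=\inf_{\widehat\Delta}\ \sup_{p\in\mathcal P,\ m}\ \mathbb E(\widehat\Delta-\Delta)^2,$$
where $m$ ranges over the functions satisfying [M2]. We restrict the number of components by

$$\text{[N]}\qquad d^{4q+4}\le n^{2\delta/(2\delta+q)}.$$

For $0<t\le1$, put

$$\Pi_1(t)=t,\qquad\Pi_2(t)=t\log(e/t),\qquad\Pi_q(t)=t^{2\delta/(2\delta+q-2)}\quad(q\ge3),$$

and let $\Pi_q(t)=1$ for $t>1$.

THEOREM 3.2. *Assume [M] and [N]. For every $\Lambda_0\ge2$,*

$$\mathcal R_n(\{\Lambda\le\Lambda_0\})\asymp n^{-2\delta/(2\delta+q)}+\Pi_q(\Lambda_0/n).$$

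*The lower bound already holds for one known Gaussian design.*

REMARK 3.2. One might expect dependence to reduce the sample size to $n/\Lambda_0$, giving the rate $(\Lambda_0/n)^{2\delta/(2\delta+q)}$. The true risk is smaller. The oracle rate is preserved if and only if

- $\Lambda_0=O(n^{1/(2\delta+1)})$ when $q=1$;
- $\Lambda_0=O(n^{1/(\delta+1)}/\log n)$ when $q=2$;
- $\Lambda_0=O(n^{2/(2\delta+q)})$ when $q\ge3$.

For every $q$, uniform consistency is possible exactly when $\Lambda_0=o(n)$. For $q=1$, the bandwidth $h=rn^{-1/(2\delta+1)}$ is optimal whatever $\Lambda_0\le n$ is.

REMARK 3.3. The simulations of Chèze et al. (2003) use $q=1$ and Gaussian designs with a common correlation $\rho\in[0,1)$. Then $\Lambda\asymp(1-\rho)^{-1}$. Under [N], each such design has minimax risk of order
$$n^{-2\delta/(2\delta+1)}+\min\{1,(n(1-\rho))^{-1}\},$$
uniformly in $\rho$ and $d$ (see Appendix C).

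### 3.3. The linear inflation factor

Unlike $\Lambda$, the factor $V$ can be read from the covariance matrix. The next result gives the worst case that is compatible with it.

THEOREM 3.3. *Assume [M] and [N], with $q=1$. For every $V_0\ge2$,*

$$\mathcal R_n(\{V\le V_0\})\asymp n^{-2\delta/(2\delta+1)}+\min(1,dV_0/n).$$

So the univariate rate holds uniformly over these designs if and only if $dV_0=O(n^{1/(2\delta+1)})$. The factor $d$ is absent for Gaussian designs. In general it is caused by quadratic relations between uncorrelated variables.

The upper bound uses the auxiliary inequality $\Lambda\le144\,qd\,V$. We derive it in Appendix D from the moment-map method that OpenAI (2026) introduced for the logarithmic Brunn–Minkowski inequality.

REMARK 3.4. For $q\ge2$, our results place the second term between $\Pi_q(V_0/n)$ and $\Pi_q(dV_0/n)$, up to constants. We do not know the exact dependence on $d$ in that case. We do not claim that [N] is sharp, and we do not treat mixing observations.

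## 4. Marginal integration without additivity

Marginal integration estimates
$$\Theta=\mathbb E\,[m(x_1,Y)-m(x_0,Y)].$$
This equals $\Delta$ under (1.1), but is defined for any regression function. The price of this generality can be a different exponent.

THEOREM 4.1. *Let $q=1$. Fix $d$, an integer $\delta\ge1$, and a known nondegenerate standardized Gaussian design with $V>1$. Let $Z=m(\xi)+\varepsilon$ satisfy [M1], where $m$ is any function of class $C^\delta$ on $\mathbb R^d$ whose derivatives of orders $0,\dots,\delta$ are bounded by $L$. The minimax squared error for $\Theta$ is*

$$n^{-2\min\{\delta/(2\delta+1),\ 1/V\}+o(1)}.$$

*If $V<2+1/\delta$, it is of exact order $n^{-2\delta/(2\delta+1)}$. Constants may here depend on the design.*

REMARK 4.1. Let $p^Y$ be the density of $Y$. The classical variance of marginal integration involves $\int p^Y(y)^2/p(x,y)\,dy$, which is finite only for $V<2$ (see Linton, 1997, for this difficulty). Giving each partial estimator its own bandwidth extends the range to $V<2+1/\delta$. For $V>2+1/\delta$, no estimator of $\Theta$ has the univariate rate.

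The two designs of Chèze et al. (2003) with $\rho=0.8$ have $V\approx2.78$ and $V\approx3.46$. Both exceed the threshold $2.5$ for $\delta=2$.

## Appendix A.

This appendix collects facts about log-concave densities. We use two standard results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A log-concave density on $\mathbb R^N$ with mean zero and identity covariance is at most $C_Ne^{-c_N|z|}$ (see Kim and Samworth, 2016).

In particular $p^X\le C$. Each coordinate of $Y$ can be written $\beta\cdot X+sU$, where $|\beta|^2+s^2=1$ and $(X,U)$ is such a standardized vector in $\mathbb R^{q+1}$. With [M4], this gives, for every $k$,

$$\sup_{x\in\Omega}\ \max_j\ \mathbb E\big[(1+|X^j|)^k\mid X=x\big]\le C_k. \tag{A.1}$$

LEMMA A.1. *Let $(T,R)$ have a log-concave density $p$ on $\mathbb R\times\mathbb R^{N-1}$. Let $T'$ be a conditionally independent copy of $T$ given $R$. Put*

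$$S=\int\sup_sp(s,y)\,dy,\qquad M(t)=\iint\min\{p(s,y),p(s+t,y)\}\,ds\,dy.$$

*Then $(1-M(t))/t\to S$ as $t\downarrow0$, and for $t>0$,*

$$1-M(t)\le St,\qquad \mathbb P(|T-T'|>t)\le2e^{-St},\qquad \frac1{12}\le S^2\,\mathbb E\,\mathrm{Var}(T\mid R)\le2 .$$

PROOF. Let $\pi$ be a log-concave density on the line. The ratio $\pi(s+t)/\pi(s)$ is nonincreasing in $s$. Hence $1-\int\min\{\pi(s),\pi(s+t)\}\,ds$ is the largest mass that $\pi$ gives to an interval of length $t$. Applying this to the conditional densities of $T$ gives the limit and the first inequality.

The function $M$ is log-concave with $M(0)=1$, so $M(t)\le e^{-St}$. If $|T-T'|>t$, then $T$ or $T'$ lies outside the interval of largest conditional mass. This has probability at most $2M(t)$.

Integrating the tail gives $\mathbb E\,\mathrm{Var}(T\mid R)=\frac12\mathbb E(T-T')^2\le2/S^2$. Finally, a density with variance $s^2$ has supremum at least $1/(s\sqrt{12})$. Jensen's inequality then gives the remaining bound. ∎

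LEMMA A.2. *Assume [M3] and [M4]. There is $t_0=c/\sqrt\Lambda\le r$ such that, for $0<\eta\le1$, $x\in\Omega_0$ and $|t|\le\eta t_0$,*

$$\mathcal O(x,x+t)\ge p^X(x)/(1+C\eta).$$

PROOF. The function $(x,t)\mapsto\mathcal O(x,x+t)$ is log-concave, and it is at most $p^X(x)$. The integral $\int(p^X(x)-\mathcal O(x,x+t))\,dx$ is the total variation distance between $p$ and its translate by $(t,0)$. Translate one coordinate at a time. By Lemma A.1, this distance is at most $\sqrt{2q\Lambda}\,|t|$.

The set $A_t=\{x:\mathcal O(x,x+t)\ge b/2\}$ is therefore convex, and $\Omega\setminus A_t$ has volume at most $C\sqrt\Lambda\,|t|$. If some $x\in\Omega_0$ is not in $A_t$, then $A_t$ misses half of the ball of radius $r$ around $x$, and this ball lies in $\Omega$. That is impossible for $|t|\le t_0$ if $c$ is small.

For $|t|\le\eta t_0$, log-concavity in $t$ now gives
$$\mathcal O(x,x+t)\ge p^X(x)^{1-\eta}(b/2)^\eta .$$
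Since $p^X\le C$, the lemma follows. ∎

## Appendix B.

This appendix proves Theorem 3.1 and the upper bound in Theorem 3.2. The first lemma carries out the recombination.

LEMMA B.1. *There are functions $w(x,y)$ and $\omega(x)$, with $|w|\le\omega$ and $\omega=0$ outside $\Omega_0$, such that $\mathbb E[w(\xi)\Phi(\xi)]=\ell$ and*

$$\mathbb E\,\omega^2(X)\le(1+C\eta)v_h+C_\eta\Lambda G(h),\qquad\|\omega\|_\infty^2\le C_\eta h^{-q}\big(v_h+\Lambda G(h)\big).$$

PROOF. *Step 1: weights attached to a recombination.* Let $\gamma$ be a finite signed measure on pairs $(x,x')\in\Omega_0^2$ with $|x-x'|\le\eta t_0$. Suppose that both marginals of $|\gamma|$ have densities, and call their sum the *load* of $\gamma$.

Integrate (2.1) against $\gamma$. The minimum in (2.1) is at most $p(x,y)$ and at most $p(x',y)$, and Lemma A.2 applies at both $x$ and $x'$. We obtain a function $w$ such that, for all $m\in\mathcal H$,

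$$\int\big(f(x')-f(x)\big)\,d\gamma=\mathbb E[w(\xi)m(\xi)],\qquad|w(x,y)|\le(1+C\eta)\frac{\mathrm{load}(x)}{p^X(x)}. \tag{B.1}$$

It remains to write $\Delta_h$ in this form with a small load. Let $u$ be the uniform density on the centred cube of side $t_1=\eta t_0/\sqrt q$. Put $F=f*u$, which is of class $C^1$, and split
$$\Delta_h=\int\kappa_h(f-F)+\int\kappa_hF.$$

*Step 2: the local part.* We have
$$\int\kappa_h(f-F)=\iint\kappa_h(x)u(t)\big(f(x)-f(x+t)\big)\,dt\,dx,$$
with load at most $|\kappa_h|+|\kappa_h|*u$. By Young's inequality,

$$\big\||\kappa_h|*u\big\|_2^2\le C\max(h,t_1)^{-q}\le Ct_1^{-2}G(h),\qquad\big\||\kappa_h|*u\big\|_\infty\le Ch^{-q}.$$

For the second inequality, use $t_1\le C$ when $q=1$, and $G(h)\ge ch^{2-q}$ when $q\ge2$.

*Step 3: the flow.* For $0\le s\le1$, let $x_s=x_0+s(x_1-x_0)$ and $r_s=h+r\min(s,1-s)$. Differentiate $\int K(z)F(x_s+r_sz)\,dz$ in $s$ and integrate over $[0,1]$. This gives $\int\kappa_hF=\int\zeta\cdot\nabla F$, where

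$$\zeta(x)=\int_0^1K_{r_s}(x-x_s)\Big(x_1-x_0+r_s'\,\frac{x-x_s}{r_s}\Big)\,ds .$$

The scalar product of $|K_{r_s}(\cdot-x_s)|$ and $|K_{r_{s'}}(\cdot-x_{s'})|$ is at most $C\max(r_s,r_{s'})^{-q}$. Therefore

$$\|\zeta\|_2^2\le C\int_0^1\!\!\int_0^1\big(h+\max(s,s')\big)^{-q}ds\,ds'\le CG(h).$$

By the Cauchy–Schwarz inequality,
$$\|\zeta\|_\infty^2\le C\Big(\int_0^1(h+s)^{-q}ds\Big)^2\le Ch^{-q}G(h).$$

Now $\partial_iF(x)$ is $t_1^{-1}$ times the average difference of $f$ between opposite points of two faces of the cube centred at $x$. So $\int\zeta\cdot\nabla F$ has the form (B.1). Its load is at most $t_1^{-1}$ times a sum of $2q$ convolutions of $|\zeta|$ with probability measures.

*Step 4.* All the points used lie in $\Omega_0$. Since $t_1^{-2}=C_\eta\Lambda$, the total load is at most $|\kappa_h|+\chi$, where

$$\|\chi\|_2^2\le C_\eta\Lambda G(h),\qquad\|\chi\|_\infty^2\le C_\eta h^{-q}\big(h^{-q}+\Lambda G(h)\big).$$

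Take $\omega=(1+C\eta)(|\kappa_h|+\chi)/p^X$ on $\Omega_0$, and use $(s+t)^2\le(1+\eta)s^2+(1+\eta^{-1})t^2$. ∎

Let $n_1=\lfloor\eta n\rfloor$ and $\Phi_i=\Phi(\xi_i)$. For an independent copy $\xi$, define

$$R=\Big(I+\sum_{i\le n_1}\Phi_i\otimes\Phi_i\Big)^{-1},\qquad \pi(\xi)=\langle\Phi(\xi),R\,\Phi(\xi)\rangle .$$

The next proof uses a standard leave-one-out argument (see Mourtada and Rosasco, 2022).

LEMMA B.2. *If $0\le\varrho\le1$ vanishes outside $\Omega$, then*

$$\mathbb E[\varrho(X)\pi(\xi)]\le C\eta\,\mathbb E\varrho(X)+C_\eta d^{4q+4}/n .$$

PROOF. Since $\delta\ge(q+1)/2$, the Sobolev embedding on unit cubes gives, for $|t-t'|\le\sqrt q$,

$$f(t)^2\le C(1+|t|)^{q+5}\|f\|_0^2,\qquad|f(t)-f(t')|^2\le C|t-t'|(1+|t|)^{q+5}\|f\|_0^2 .$$

Hence $\|\Phi(\xi)\|^2\le Cd\sum_j(1+|X^j|)^{q+5}$.

Let $J$ be a positive integer. If $f$ vanishes on the grid of mesh $1/J$ in $[-J,J]^q$, the same bounds give $f(t)^2\le CJ^{-1}(1+|t|)^{q+6}\|f\|_0^2$ for all $t$. Let $P$ be the orthogonal projection whose kernel consists of the tuples with $\mu=0$ and all components vanishing on this grid. Its rank is at most $CdJ^{2q}$. By (A.1), for $x\in\Omega$,

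$$\mathbb E\big[\|\Phi\|^6\mid X=x\big]\le Cd^6,\qquad\mathbb E\big[\|(I-P)\Phi\|^2\mid X=x\big]\le Cd^2/J. \tag{B.2}$$

Fix $\lambda\ge1$. Put $\Psi=\sqrt{\varrho(X)}\,\Phi(\xi)$, define $\Psi_i$ likewise, and let
$$A=\sum_{i\le n_1}\Psi_i\otimes\Psi_i,\qquad t=\langle\Psi,(\lambda+A)^{-1}\Psi\rangle .$$
Since $R\le\lambda(\lambda+A)^{-1}$, we have $\varrho\pi\le\lambda t$. On the event $\|\Phi\|^2\le\lambda$ we have $t\le1$, so $\varrho\pi\le2\lambda t/(1+t)$. On the complement, $\pi\le\|\Phi\|^2\le\|\Phi\|^6/\lambda^2$.

With $A'=A+\Psi\otimes\Psi$, we have $t/(1+t)=\langle\Psi,(\lambda+A')^{-1}\Psi\rangle$. The operator $A'(\lambda+A')^{-1}$ is at most $I$ and at most $A'/\lambda$. By exchangeability,

$$\mathbb E\frac t{1+t}=\frac{\mathbb E\,\mathrm{tr}\big(A'(\lambda+A')^{-1}\big)}{n_1+1}\le\frac{\mathrm{rank}\,P}{n_1+1}+\frac{\mathbb E\|(I-P)\Psi\|^2}\lambda .$$

Together with (B.2), this gives

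$$\mathbb E[\varrho\pi]\le\frac{C\lambda dJ^{2q}}{\eta n}+C\Big(\frac{d^2}J+\frac{d^6}{\lambda^2}\Big)\mathbb E\varrho .$$

Take $\lambda=d^3/\eta$ and $J=\lceil d^2/\eta\rceil$. ∎

PROOF OF THEOREM 3.1. Let $n_2=n-n_1\ge(1-\eta)n$. We bound $Q(\hat a)$ by a particular choice of weights. For $i>n_1$, take $a_i=w(\xi_i)/n_2$, and put $\ell'=\ell-\sum_{i>n_1}a_i\Phi_i$. Minimizing over the first $n_1$ weights gives

$$Q(\hat a)\le\sum_{i>n_1}a_i^2+\langle\ell',R\ell'\rangle .$$

By Lemma B.1, $\ell'$ is an average of $n_2$ independent centred vectors, and it is independent of $R$. Hence
$$\mathbb EQ(\hat a)\le\mathbb E\big[\omega^2(X)(1+\pi(\xi))\big]/n_2 .$$
Lemma B.2, applied with $\varrho=\omega^2/\|\omega\|_\infty^2$, yields

$$\mathbb EQ(\hat a)\le\frac1n\Big((1+C\eta)\,\mathbb E\omega^2+C_\eta\frac{d^{4q+4}}n\|\omega\|_\infty^2\Big).$$

Lemma B.1 and (2.2) complete the proof. ∎

PROOF OF THE UPPER BOUND IN THEOREM 3.2. If $\Lambda_0>n$, use the estimator $0$, since $|\Delta|\le C$. Otherwise take $\eta=1/2$ and

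$$h=r\max\big\{n^{-1/(2\delta+q)},\ (\Lambda_0/n)^{1/(2\delta+q-2)}\big\}.$$

By [N], $d^{4q+4}\le Cnh^q$. The risk is then at most

$$C\big(h^{2\delta}+(nh^q)^{-1}+\Lambda_0G(h)/n\big),$$

which has the stated order in each of the three cases. For $q=1$ we have $G\equiv1$, so the first entry of the maximum suffices. ∎

## Appendix C.

This appendix proves the lower bounds of Section 3. They follow from the two-point method (Tsybakov, 2009, Chapter 2), in the following form. If $m$ is admissible and $n\,\mathbb Em(\xi)^2\le\sigma^2$, then the Kullback divergence between the samples under $m$ and under $0$ is at most $1/2$. The minimax risk is then at least $c\Delta(m)^2$.

Fix a smooth function $\varphi$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$.

*The oracle term.* Take $m=ch^\delta\varphi((x-x_1)/h)$ with $h=rn^{-1/(2\delta+q)}$. Since $p^X\le C$, this gives the bound $cn^{-2\delta/(2\delta+q)}$ for every design.

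*The second term in Theorem 3.2.* Let $X^2,\dots,X^d,U$ be independent standard Gaussian vectors. Put
$$X=\rho X^2+U/\sqrt{\Lambda_0},\qquad\rho^2=1-1/\Lambda_0 .$$
This design has $\Lambda=V=\Lambda_0$. Take $m=f(X)-f(\rho X^2)$. Since $\rho^2\ge1/2$, the density of $\rho X^2$ is bounded, and so

$$\mathbb Em^2\le C\int\mathbb E\big(f(s+U/\sqrt{\Lambda_0})-f(s)\big)^2ds\le C\|\nabla f\|_2^2/\Lambda_0 .$$

Let $t=\min(1,\Lambda_0/n)$. If $q=1$, let $J=0$. Otherwise let $J$ be the largest integer with $2^{J(2\delta+q-2)}\le1/t$. Set

$$\Gamma=\sum_{j=0}^J2^{j(q-2)},\qquad f(x)=c\sqrt{t/\Gamma}\ \sum_{j=0}^J2^{j(q-2)}\varphi\big(2^j(x-x_1)/r\big).$$

The gradients of the summands are supported in annuli with disjoint interiors, so $\|\nabla f\|_2^2\le Cc^2t$. Since $\Gamma\ge2^{J(q-2)}$, the derivatives of $f$ up to order $\delta$ are at most $Cc\,(t\,2^{J(2\delta+q-2)})^{1/2}\le Cc$.

For small $c$, the function $m$ is therefore admissible and $n\,\mathbb Em^2\le\sigma^2$. Finally, $\Delta^2=c^2t\,\Gamma\asymp\Pi_q(t)$. This completes the proof of Theorem 3.2.

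*Remark 3.3.* The regression of $X$ on $Y$ has coefficients $\beta_j=\rho/(1+(d-2)\rho)\le1$. Its residual variance lies between $1-\rho$ and $2(1-\rho)$. Take $m=\theta(x-\beta\cdot y)$ with $\theta^2=c\min\{1,(n(1-\rho))^{-1}\}$.

*The lower bound in Theorem 3.3.* For $d\le3$ the Gaussian design above suffices. Otherwise put $k=\lfloor(d-2)/2\rfloor$. Let $(s,u,v)$ be uniform on the convex body

$$\big\{(s,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k:\ |u|^2\le s,\ |v|^2\le1-s\big\}.$$

The vector $(|u|^2,\ s-|u|^2,\ |v|^2,\ 1-s-|v|^2)$ has the Dirichlet law with parameters $(k/2,1,k/2,1)$. Consequently,

$$\mathrm{Var}\,s=\frac1{4(k+3)},\qquad\mathrm{Var}(s-|u|^2)=\frac{k+1}{(k+2)^2(k+3)},\qquad\mathbb Eu_j^2=\frac1{2(k+2)}.$$

Let $s^*$, $u_j^*$, $v_j^*$ be the standardized variables. By sign symmetry they are uncorrelated. With $\gamma=\sqrt{k+3}/(k+2)\le1$,

$$\mathbb E\Big(s^*-\gamma\sum_{j\le k}(u_j^{*2}-1)\Big)^2=\frac{4(k+1)}{(k+2)^2}\le\frac8d .$$

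Let $T$ be an independent standard normal variable. Put $X=\rho T+s^*/\sqrt{V_0}$ with $\rho^2=1-1/V_0$. Let $Y$ consist of $T$, $u^*$, $v^*$ and, if $d$ is odd, one more independent standard normal variable.

This design is log-concave and has $V=V_0$. It satisfies [M4] for small $b$, because $X$ has an independent Gaussian summand of variance at least $1/2$. The additive function

$$m=\theta\Big(X-\rho T-\gamma V_0^{-1/2}\sum_{j\le k}(u_j^{*2}-1)\Big)$$

satisfies [M2] for $\theta\le c$. It has $\mathbb Em^2\le8\theta^2/(dV_0)$ and $\Delta=\theta(x_1-x_0)$. Take $\theta^2=c\min(1,dV_0/n)$. ∎

## Appendix D.

This appendix proves $\Lambda\le144\,qd\,V$. The upper bound in Theorem 3.3 then follows from Theorem 3.2.

The test functions, the tensor estimate and the density argument in the next proof are those of OpenAI (2026, Sections 4–6), where the potential is even. We give the details because our potential is not.

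LEMMA D.1. *Let $e^{-W}$ be a smooth probability density on $\mathbb R^k$, $k\ge2$, with $\epsilon I\le D^2W\le\epsilon^{-1}I$ for some $\epsilon>0$. Let $F$ be smooth, with $W+F$ and $W-F$ convex. Then some affine function $l$ satisfies $\int(F-l)^2e^{-W}\le k$.*

PROOF. Translate so that $e^{-W}$ is centred, and write $\mathbb E$ for integration against it. We use the following existence result. There is a smooth convex $\psi$ such that $y=\nabla\psi(z)$ is a diffeomorphism of $\mathbb R^k$ carrying $e^{-\psi}dz$ to $e^{-W}dy$, and $\tau=\nabla^2\psi$ is positive definite and bounded. See Liu et al. (2026, Section 3.1), who build on Berman and Berndtsson (2013), Klartag (2014) and OpenAI (2026, Section 3).

Write $D$ for derivatives in $y$, $\partial=\tau D$ for derivatives in $z$, and $H=D^2W$. The adjoints of $\partial$ and $D$ act on vector fields by
$$\partial^*v=y\cdot v-\sum_i\partial_iv_i,\qquad D^*v=DW\cdot v-\sum_iD_iv_i .$$
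For compactly supported fields, integration by parts gives

$$\mathbb E[\partial^*v\,\partial^*v']=\mathbb E\Big[v\cdot\tau v'+\sum_{i,j}\partial_iv_j\,\partial_jv_i'\Big],\qquad\mathbb E(D^*v)^2=\mathbb E\Big[v\cdot Hv+\sum_{i,j}D_iv_j\,D_jv_i\Big]. \tag{D.1}$$

Let $\mathcal Au=\partial^*Du=D^*\partial u=y\cdot Du-\mathrm{tr}(\tau D^2u)$. This operator is symmetric, with energy density $\Gamma(u)=Du\cdot\tau Du$.

*Step 1: test functions.* For $u\in C_c^\infty$, put $U=D^2u$, $g=(\mathcal A-1)u$ and $w=\mathcal Ag$. Direct differentiation shows that $\partial_jg$ is $\partial^*$ applied to the $j$th column of $U\tau$. Two integrations by parts give, for every smooth $F_1$,

$$\mathbb E[F_1w]=\mathbb E\,\mathrm{tr}(D^2F_1\,\tau U\tau). \tag{D.2}$$

Put $\mathcal T=\mathbb E\,\mathrm{tr}(H\tau U\tau U\tau)$. Since $-H\le D^2F\le H$, the Cauchy–Schwarz inequality gives $(\mathbb E[Fw])^2\le\mathcal T\,\mathbb E\,\mathrm{tr}(\tau H)$. Also $\mathbb E\mathcal AW=0$, by a cutoff argument, so $\mathbb E\,\mathrm{tr}(\tau H)=\mathbb E[y\cdot DW]=k$.

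*Step 2: $\mathcal T\le\mathbb Ew^2$.* All integrands below are invariant under dual linear changes of $y$ and $z$. We may therefore write each of them at a point where $\tau=I$. Put
$$P=D^3u,\qquad B_{ijl}=\sum_aU_{ia}\psi_{ajl},\qquad B'_{ijl}=B_{jil}.$$

Differentiating $\log\det\tau=W-\psi$ twice in $z$ gives $\tau H\tau=\tau-\mathcal A\tau-N$, where $N_{ij}=\sum_{a,b}\psi_{iab}\psi_{jab}$ at such a point. Pair this identity with $U\tau U$ and integrate the term $\mathcal A\tau$ by parts. We obtain

$$\mathcal T=\mathbb E\big[|U|^2-2P\cdot B-B\cdot B'-|B|^2\big].$$

The second identity in (D.1), with $v=\partial g$, gives
$$\mathbb Ew^2\ge\mathbb E|\partial^2g|^2\ge2\,\mathbb E\,\mathrm{tr}(U\partial^2g)-\mathbb E|U|^2 .$$
Integrate by parts once more, and apply the first identity in (D.1) to the columns of $U\tau$ and $U$. This yields
$$\mathbb E\,\mathrm{tr}(U\partial^2g)=\mathbb E\big[|U|^2+|P|^2+P\cdot B\big].$$
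Since $P$ is symmetric,

$$\mathbb Ew^2-\mathcal T\ge\mathbb E\big[2|P|^2+4P\cdot B+|B|^2+B\cdot B'\big]=2\,\mathbb E\big|P+\tfrac12(B+B')\big|^2\ge0 .$$

Thus $|\mathbb E[Fw]|\le\sqrt k\,\|w\|_2$ for all the test functions $w$.

*Step 3: density.* Let $F_1\in L^2$ be orthogonal to every $w$. By elliptic regularity $F_1$ is smooth, and $F_2=\mathcal AF_1$ satisfies $\mathcal AF_2=F_2$.

Take standard cutoffs $\chi$ at radius $R\ge1$. As $\tau$ is bounded, $\Gamma(\chi)\le C/R^2$ and $|\mathcal A\chi|\le C$, with constants depending on $W$. Testing the equation against $\chi^6F_2$ gives $\mathbb E[\chi^6\Gamma(F_2)]\le C\|\chi^2F_2\|_2^2$. Therefore

$$\|\chi^2F_2\|_2^2=\mathbb E\big[F_1\mathcal A(\chi^4F_2)\big]\le C\|F_1\|_2\,\|\chi^2F_2\|_2 .$$

So $F_2\in L^2$ and $\Gamma(F_2)\in L^1$. For $u=\chi F_2$, it follows that $(\mathcal A-1)u\to0$ in $L^2$ as $R\to\infty$. By (D.2),
$$\mathbb E\,\mathrm{tr}\big((\tau D^2u)^2\big)=\mathbb E[\mathcal Au\,(\mathcal A-1)u]\to0,$$
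and hence $F_2$ is affine.

Finally, $\mathcal A(F_1-F_2)=0$. Testing against $\chi^2(F_1-F_2)$ shows that $F_1-F_2$ is constant. So $F_1$ is affine.

The closure of the test functions therefore contains the orthogonal complement of the affine functions. They are orthogonal to affine functions by (D.2). Step 2 now gives the result. ∎

PROPOSITION D.1. *In the setting of Lemma A.1, with $N\ge2$, let $1/V$ be the residual variance of the linear regression of $T$ on $R$. Then $S^2\le12NV$.*

PROOF. By Lemma A.1, the claim is equivalent to $1-M(t)\le t\sqrt{12NV}$ for all $t>0$. This form passes to limits when densities converge in $L^1$ and covariances converge. After convolving with a narrow Gaussian and multiplying by a wide one, we may assume that $-\log p$ is smooth, with Hessian bounded above and below by positive constants. Append to $R$ an independent Gaussian coordinate. This changes neither $S$ nor $V$, and makes the dimension of $R$ equal to $N$.

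Let $\lambda=S/2$. By Lemma A.1,

$$\mathbb Ee^{\lambda(T-T')}=\mathbb E\cosh\lambda(T-T')\le1+2\int_0^\infty\lambda\sinh(\lambda t)\,e^{-St}dt=\frac53 .$$

Let $p^R$ be the density of $R$, and put $k_\pm(y)=\log\mathbb E[e^{\pm\lambda T}\mid R=y]$. The functions
$$A_\pm=-\log p^R-k_\pm=-\log\int e^{\pm\lambda s}p(s,\cdot)\,ds$$
are smooth. Their Hessians are bounded below by Prékopa's theorem, and bounded above by differentiating under the integral.

Put $F=(k_+-k_-)/2$, and let $e^{-W}$ be the probability density proportional to $p^Re^{(k_++k_-)/2}$. Then $W\pm F$ equal $A_\mp$ up to a constant, so they are convex. Since
$$k_++k_-=\log\mathbb E[e^{\lambda(T-T')}\mid R]\ge0,$$
the normalizing constant is at most $\sqrt{5/3}<1.3$, and $p^R\le1.3\,e^{-W}$. By Lemma D.1, some affine $l$ satisfies $\mathbb E(F(R)-l(R))^2\le1.3N$.

Jensen's inequality gives $|F-\lambda\mathbb E[T\mid R]|\le(k_++k_-)/2$. Since $s^2\le e^s-1$ for $s\ge0$,
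$$\mathbb E(F-\lambda\mathbb E[T\mid R])^2\le\tfrac14\big(\tfrac53-1\big)=\tfrac16 .$$
Lemma A.1 also gives $\lambda^2\,\mathbb E\,\mathrm{Var}(T\mid R)\le1/2$. Altogether,

$$\frac{\lambda^2}V\le\mathbb E(\lambda T-l(R))^2\le\frac12+\big(\sqrt{1.3N}+6^{-1/2}\big)^2\le3N .\qquad∎$$

Apply this to each coordinate of $X$, with $N=qd$. Lemma A.1 then gives $\Lambda\le144\,qd\,V$.

## Appendix E.

This appendix proves Theorem 4.1. Write $\mathbb E[X\mid Y]=\rho U$, where $U$ is a standard normal linear function of $Y$ and $\rho^2=1-1/V$. Then $X\mid Y\sim\mathcal N(\rho U,1/V)$ and $U\mid X\sim\mathcal N(\rho X,1/V)$. Put $\gamma=\delta/(2\delta+1)$ and $T=\sqrt{2\log n/V}$.

*Upper bound.* For $|u|\le T$, define $h(u)\le1$ by $h(u)^{2\delta+1}=e^{Vu^2/2}/n$. Let $K$ satisfy [K]. Estimate $\Theta$ by the sample mean of

$$Z\,\mathbf 1_{\{|U|\le T\}}\frac{K_{h(U)}(X-x_1)-K_{h(U)}(X-x_0)}{p(X\mid U)},$$

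where $p(\cdot\mid u)$ is the conditional density of $X$. On the supports of the kernels, $1/p(x\mid u)\le Ce^{(V-1)u^2/2+C|u|}$. Set

$$B(u)=e^{-u^2/2}h(u)^\delta=n^{-\gamma}e^{(\gamma V-1)u^2/2}.$$

The bias is at most $C\int_{-T}^TB(u)\,du+Cn^{-1/V}$. The variance is at most

$$\frac Cn\int_{-T}^T\frac{e^{(V-2)u^2/2+C|u|}}{h(u)}\,du=C\int_{-T}^TB(u)^2e^{C|u|}\,du .$$

On $[-T,T]$ we have $B\le\max(n^{-\gamma},n^{-1/V})$, and $e^{CT}=n^{o(1)}$. This gives the stated exponent. If $\gamma V<1$, both integrals converge on the whole line and the risk is $O(n^{-2\gamma})$.

*Lower bound.* The first alternative of Appendix C gives $cn^{-2\gamma}$. For the other term, let $\Psi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $A=|x_1|+r$, take

$$m=c\,\varphi\big((x-x_1)/r\big)\,\Psi(U-A-T).$$

This function is admissible for small $c$. The conditional law of $U$ gives
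$$\mathbb P(m(\xi)\ne0)\le e^{-VT^2/2}=1/n,$$
so $n\,\mathbb Em^2\le\sigma^2$ for small $c$. On the other hand,
$$\Theta\ge c\,\mathbb P(U>A+T+1)=n^{-1/V+o(1)}.$$
The two-point method completes the proof. ∎
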